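# Cost-Optimal Learning of Causal Graphs on Trees of Cliques: A Tight Quasi-Polynomial Bound under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to find the cheapest set of at most $m$ interventions that identifies every causal graph with a given skeleton on $n$ variables. Kocaoglu, Dimakis and Vishwanath solved this problem in polynomial time on trees and block graphs. We consider trees of cliques, in which each node of a tree becomes a clique and neighboring cliques are completely joined. We give an exact algorithm with running time $n^{(\kappa+o(1))\log_2 n}$, where $\kappa=1/(2\ln 2)\approx 0.72$. Under the Strong Exponential Time Hypothesis (SETH), the constant $\kappa$ cannot be lowered, even when the tree is a path and the costs are bounded integers. When $m\ge n^{\delta}$ for a fixed $\delta>0$, the best exponent of $n$ under SETH is $1/(2\delta)$, up to an additive absolute constant. Finally, we analyze their greedy algorithm, with its last color classes labeled in order of cost. On chordal skeletons of chromatic number at most $2^{m-1}$, its worst-case approximation ratio tends to $1+1/e$ as $m$ grows.

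## 1 Introduction

Observational data usually leaves some causal directions undetermined, and the experiments that settle them can be expensive. Kocaoglu, Dimakis and Vishwanath [8] modeled this as follows. A scientist knows the skeleton of a causal graph and may run $m$ experiments. She pays for a variable each time she randomizes it. Her goal is to orient every edge at the least total cost.

They gave polynomial time algorithms for trees and "clique trees", and a greedy algorithm for all chordal skeletons. Their argument for clique trees rests on a polyhedral theorem about block graphs, where two maximal cliques share at most one vertex. In this paper we ask how far these results extend.

For example, suppose that variables are measured in stages, and each one interacts with all variables of its own stage and of the neighboring stages. The skeleton is a path whose nodes have been replaced by cliques. We call it a *chain of cliques*, and define a *tree of cliques* in the same way. Under standard hypotheses, the design problem for such skeletons turns out to be neither polynomial nor NP-hard. Under SETH we determine its complexity down to the constant in the exponent.

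**Our Contributions:** Logarithms are in base 2, and $\kappa=1/(2\ln 2)$.

- We solve the problem on trees of cliques in time $n^{(\kappa+o(1))\log n}$, for all costs and all $m$.
- We show that under SETH no algorithm runs in time $n^{(\kappa-\varepsilon)\log n}$, for any $\varepsilon>0$. This holds for chains of cliques with bounded integer costs, and for caterpillars of cliques with unit costs.
- We determine how extra experiments speed up the computation. For trees of cliques with $m\ge n^\delta$ and $\delta$ fixed, the best exponent of $n$ under SETH is $1/(2\delta)\pm O(1)$.
- We show that the worst-case ratio of the greedy algorithm tends to $1+1/e$ as $m\to\infty$, on chordal skeletons with chromatic number $\chi\le 2^{m-1}$. Here the last color classes are labeled in order of cost. The earlier guarantee was $2+o(1)$, for a modified algorithm and with more experiments [10].

The lower bound uses a chain of cliques as a small computer. For each $i$, count the variables of a clique that take part in exactly $i$ experiments. These counts can hold about $\kappa m^2$ bits, although the clique has at most $2^m$ variables. We choose the costs so that a cheap design must carry almost all of these bits along the chain and do arithmetic on them.

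## 2 Background and Notation

In this section, we recall the coloring form of the design problem. We then define the graph classes and the hypotheses that we use.

### 2.1 Interventions, Labels and Costs

We work in the model of [8]. There are no latent variables, and the interventions are chosen non-adaptively. The skeleton $G=(V,E)$ is chordal, with $n$ vertices and chromatic number $\chi$. We need only one fact about causality.

**Fact 1** ([8, Theorem 1]). *The interventions $I_1,\dots,I_m\subseteq V$ learn every causal graph with chordal skeleton $G$ if and only if every edge of $G$ has exactly one endpoint in some $I_j$.*

Give each vertex $v$ the *label* $C(v)\in\{0,1\}^m$ that records which interventions contain it. The *weight* $|u|$ of a label $u$ is its number of ones. By Fact 1, a *design* is a proper coloring $C:V\to\{0,1\}^m$. Given costs $w_v\ge0$, the problem is to minimize
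$$\sum_{v\in V}w_v\,|C(v)|.$$
We assume $\chi\le 2^m$, so that a design exists, and $m\le n$, since further experiments are useless. Running times count arithmetic operations on costs.

*Level $i$* is the set of labels of weight $i$. It has $c_i=\binom mi$ elements, and we put $B_i=c_0+\dots+c_i$. The *profile* of a set of labels lists how many of them lie in each level. We write $e_i$ for the $i$th unit vector and $t^+=\max(t,0)$.

The product of row $m$ of Pascal's triangle is $m^m/m!$ times the product of row $m-1$. Stirling's formula therefore gives the classical estimate
$$\log\prod_{i=0}^m c_i=\sum_{j=1}^m\log\frac{j^j}{j!}=\kappa m^2+O(m\log m).\tag{1}$$

### 2.2 Trees of Cliques, Hardness Hypotheses

**Definition 1.** A graph is a *tree of cliques* if its vertices are partitioned into nonempty cliques, called *groups*, that are indexed by the nodes of a tree. Vertices of different groups are adjacent exactly when their nodes are adjacent. If the tree is a path, the graph is a *chain of cliques*. If it is a path with leaves attached, the graph is a *caterpillar of cliques*.

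Trees of cliques are chordal. Caterpillars of cliques are interval graphs, and chains of cliques are unit interval graphs. Unless the graph is complete, the groups are the classes of vertices with equal closed neighborhoods, so they are easy to find.

The Exponential Time Hypothesis (ETH) says that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$. SETH says that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{(1-\varepsilon)\nu})$ [6].

## 3 Related Work

The link between separating systems and colorings is due to Cai [3], and [5] used it to minimize the number of experiments. Variable costs were introduced in [8]. Building on [9], Lindgren et al. [10] proved that the problem is NP-hard on interval graphs with unit costs. They also showed that a quantized version of the greedy algorithm has ratio $2+e^{-\Omega(m)}+1/n$ when $m\ge\log\chi+\log\log n+5$.

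The problem is a vertex-weighted case of optimum cost chromatic partition. Jansen [7] treats that problem on graphs of bounded treewidth, and shows that a natural relaxation is integral exactly on block graphs. Delle Donne and Marenco [4] describe the coloring polytopes of trees and block graphs. Corollary 1 of [8] is deduced from [4], and is correct for those classes. However, [8] describes a clique tree only as a tree with cliques in place of its vertices. If this is read as Definition 1, then Theorem 2 below shows that the corollary would refute ETH.

Coloring a tree of cliques amounts to multicoloring a tree. Marx [11] proved that list multicoloring and preemptive sum multicoloring are NP-hard on binary trees. Our use of costs to enforce constraints is in the spirit of his penalty gadgets. His problems can treat every color differently, whereas ours distinguishes only the levels. Problems of intermediate complexity $n^{O(\log n)}$ are known elsewhere, for instance computing the VC dimension [13]. We know of no earlier superpolynomial lower bound for intervention design on trees of cliques.

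Our analysis of the greedy algorithm starts from the coverage inequality of [12], as does that of [10]. Tight examples for related greedy rules are known for sum coloring of general graphs [1] and for covering a poset by chains [2].

## 4 Intervention Design on Trees of Cliques

In this section, we present an exact algorithm. It rests on the observation that only the profile of each group matters.

Let $h$ be the least $t$ with $c_t\ge\chi$, or $h=m$ if there is no such $t$. Some optimal design uses only levels $0,\dots,h$. Indeed, if $c_h\ge\chi$, then all vertices with labels of weight at least $h$ can be recolored within level $h$. Put $c=(c_0,\dots,c_h)$.

**Lemma 1.** *For each group $v$, let $x^v\le c$ be a nonnegative integer vector whose entries sum to the size of $v$. Some design has these profiles if and only if $x^u+x^v\le c$ for all adjacent groups $u,v$.*

*Proof.* Adjacent groups use disjoint labels, so the condition is necessary. Conversely, root the tree and order each level. Let groups of even depth take the first labels of each level, and groups of odd depth the last. ∎

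Let $f_v(x)$ be the least cost of group $v$ under profile $x$. It is attained by giving lighter labels to costlier variables. Set $f_v(x)=\infty$ if $x$ has the wrong sum.

**Algorithm 1** (Exact Intervention Design for a Tree of Cliques)

1. Root the tree. Let $x,y$ range over the integer vectors with $i$th entry in $[0,\min(c_i,\chi)]$, for $0\le i\le h$.
2. From the leaves upward, compute
$$D_v(x)=f_v(x)+\sum_{u\text{ child of }v}\min\{D_u(y):y\le c-x\}.$$
3. Minimize $D$ at the root, trace back the profiles, and apply Lemma 1.

**Theorem 1.** *Algorithm 1 finds a minimum cost design for a tree of cliques in time $n^{(\kappa+o(1))\log n}$. If $m\ge n^\delta$ for a fixed $\delta>0$, it runs in time $O_\delta(n^{1/(2\delta)+C_0})$, where $C_0$ is an absolute constant.*

*Proof.* Given in the appendix. ∎

One special case is easier.

**Proposition 1.** *On a chain of cliques whose costs are constant within each group, the problem can be solved in polynomial time.*

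*Proof.* Given in the appendix. ∎

## 5 Lower Bounds for Chains of Cliques

In this section, we show that both bounds of Theorem 1 are tight under SETH. The full difficulty appears as soon as either hypothesis of Proposition 1 is relaxed.

**Theorem 2.** *Consider either of the following classes of instances, with $\chi=2^m$:*

*(i) chains of cliques with positive integer costs bounded by a suitable absolute constant;*

*(ii) caterpillars of cliques with unit costs.*

*Under SETH, the minimum cost cannot be computed in time $n^{(\kappa-\varepsilon)\log n}$ for any $\varepsilon>0$. Under ETH, it cannot be computed in time $n^{o(\log n)}$.*

**Theorem 3.** *Fix $0<\delta\le1/30$. Under SETH, the minimum cost cannot be computed in time $O(n^{1/(2\delta)-11})$ on chains of cliques with $m\ge n^\delta$ and polynomially bounded integer costs.*

Thus ETH rules out a polynomial time algorithm for trees of cliques. Yet by Theorem 1 the problem is not NP-hard on them, unless all of NP can be solved in time $n^{O(\log n)}$. Both theorems follow from the two lemmas below, and all four statements are proved in the appendix.

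### 5.1 Chains of Cliques Run Programs

Fix $m\ge2$ and any $1\le h\le m$. For $0\le i<h$, put
$$\rho_i=\lfloor \min(c_i,c_{i+1})/8\rfloor .$$

**Definition 2.** A *shift program* acts on a state $\xi=(\xi_0,\dots,\xi_{h-1})\in\mathbb Z^h$. It is a sequence of instructions of two kinds, with at most nine tests in a row:

- $\mathrm{shift}[a,b]$, for $0\le a\le b<h$, adds one freely chosen integer to all of $\xi_a,\dots,\xi_b$.
- A *test* requires $g_1\le\xi_i\le g_2$, for a given $i$ and given integers $-\rho_i\le g_1\le g_2\le\rho_i$.

A *run* is a choice of the initial state and of the added integers that passes every test. A state is *small* if $|\xi_i|\le\rho_i$ for all $i$. A run is small if all its states are small.

**Lemma 2.** *From a shift program with $L\ge1$ instructions we can construct a threshold $K$ and a chain of cliques with $\chi=B_h$ and $n=O(LB_h)$, such that:*

*(a) if the program has a small run, then some design costs at most $K$;*

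*(b) if some design costs at most $K$, then the program has a run.*

*The construction takes time $O(n^3)$, and the costs are positive integers bounded by a polynomial in $n$. If $h=m$, they are bounded by an absolute constant, and the chain can also be replaced by a caterpillar of cliques with unit costs.*

The coordinate $\xi_i$ is stored as the number of labels of weight at most $i$ in a group, minus a reference value. Making some variables of the group more expensive adds a piecewise linear function of these numbers to the cost. We combine such functions so that they penalize every illegal change of state.

### 5.2 Programs Evaluate Formulas

Let $\mu=\min(h,\lfloor m/2\rfloor)$, assume $\mu\ge9$, and put $M=\lfloor c_{\mu-9}/16\rfloor$. The coordinates $\mu-9,\dots,\mu-1$ are the *work coordinates*, and the others are the *memory coordinates*. Memory coordinate $i$ will store
$$\nu_i=\lfloor\log(1+\min(\rho_i,M))\rfloor$$
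bits. Let $\nu(m,h)$ be the sum of these numbers.

**Lemma 3.** *Let $\psi$ be a $k$-CNF formula with $k\le M$, at most $\nu(m,h)$ variables, and $|\psi|\ge1$ literal occurrences. We can efficiently construct a shift program with $O(|\psi|\log B_h)$ instructions that has a small run if $\psi$ is satisfiable, and no run otherwise.*

Only nine coordinates are spent on computation. Almost all of the information in a profile is therefore available as memory, which is why the constants in Theorems 1 and 2 agree.

## 6 The Greedy Algorithm

In this section, we return to general chordal skeletons and find the limiting ratio of the greedy algorithm [8, Algorithm 1].

In each of its first $2^m-\chi$ steps, that algorithm removes an independent set of maximum cost and gives it a lightest unused label. It then colors the remaining graph with at most $\chi$ colors. The assignment of the remaining labels to these classes is left open in [8]. We give lighter labels to costlier classes.

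Let $\alpha(m)$ be the supremum of the ratio of the greedy cost to the minimum cost, over chordal skeletons with $2\le\chi\le2^{m-1}$ and positive costs.

**Theorem 4.** *For $m\ge3$ we have $\alpha(m)\ge1+\left(\frac m{m+1}\right)^m>1+\frac1e$. Moreover, $\alpha(m)\to1+\frac1e$ as $m\to\infty$. Both statements hold however ties are broken.*

*Proof.* Given in the appendix. ∎

The examples have $\chi=m+1$, so their optimal designs intervene on each variable at most once. The greedy algorithm thus loses a factor $1+1/e$ even when experiments are plentiful.

## 7 Appendix

### Proof of Theorem 1

Correctness follows from Lemma 1. Each table has
$$\Gamma=\prod_{i\le h}(1+\min(c_i,\chi))$$
entries. The minima in step 2 can be tabulated by one pass of running minima along each coordinate. The running time is therefore $\Gamma\cdot n^{O(1)}$, and it remains to bound $\Gamma$. The case $h=0$ is trivial.

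Suppose first that $c_t<\chi$ for all $t$. Then $2^m\le(m+1)n$, so $m\le(1+o(1))\log n$. By (1), $\log\Gamma\le(\kappa+o(1))\log^2n$.

Otherwise $h\le m/2$, and
$$n>c_{h-1}\ge\binom{2h-2}{h-1}\ge\frac{4^{h-1}}{2h-1}.$$
Hence $h\le(\frac12+o(1))\log n$. Since $\Gamma\le(n+1)^{h+1}$ and $\frac12<\kappa$, the first claim follows.

Now let $m\ge n^\delta$. For large $n$ we have $c_{\lfloor1/\delta\rfloor+1}\ge n$, so $h\le1/\delta+1$. From $c_{h-1}<n$ we get $m^{h-1}=O_\delta(n)$. Thus
$$\Gamma\le 2^hm^{h(h-1)/2}(n+1)=O_\delta(n^{h/2+1}),$$
which gives the second claim. ∎

### Proof of Proposition 1

Let the groups have sizes $a_1,\dots,a_q$ and profiles $x^1,\dots,x^q$ over all $m+1$ levels. Put $a_0=a_{q+1}=0$ and $x^0=x^{q+1}=0$. The cost is linear in the profiles. With slack variables $s^j_i\ge0$, the feasibility conditions of Lemma 1 become
$$x^j_i+x^{j+1}_i+s^j_i=c_i,\qquad \sum_is^j_i=2^m-a_j-a_{j+1}\qquad(0\le j\le q).$$
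These equations imply $\sum_ix^j_i=a_j$, by induction on $j$.

Color each equation of the first kind by the parity of $j$, and each equation of the second kind by the opposite parity. Every variable then occurs in exactly one equation of each color. The constraint matrix is thus the incidence matrix of a bipartite graph, and is totally unimodular. Linear programming finds an integral optimum. ∎

### Proof of Lemma 2

Let $Q$ be the set of labels of weight at most $h$. Put $N=|Q|=B_h$ and $W=\sum_{u\in Q}|u|$. We use the conventions $\rho_{-1}=\rho_h=0$ and $\xi_{-1}=\xi_h=0$.

**The graph.** Suppose the program has $s$ shifts. The chain is a sequence of *registers*
$$S_0,U_1,S_1,\dots,U_s,S_s,$$
each consisting of three consecutive groups. The register $S_j$ will hold the state after $j$ shifts.

Each register has a reference profile $z$. For $S_j$ it is $z^\circ=(\lfloor c_i/2\rfloor)_{i\le h}$. If the $j$th shift is $\mathrm{shift}[a,b]$, then for $U_j$ it is $z^\circ+2\rho_be_{b+1}$. Write $z^{(+)}=z$ and $z^{(-)}=c-z$. Since $\rho_{i-1},\rho_i\le\lfloor c_i/8\rfloor$, we have
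$$z^{(\sigma)}_i\ge\rho_{i-1}+\rho_i\qquad(0\le i\le h,\ \sigma=\pm).\tag{2}$$

The groups of $S_j$ have signs $+,-,+$, and those of $U_j$ have signs $-,+,-$. A group of sign $\sigma$ has $\sum_iz^{(\sigma)}_i\ge1$ vertices, listed in a fixed order. Two adjacent groups have $N$ vertices in total if they lie in the same register, and at most $N$ otherwise. So $\chi=N$ and $n=O(LN)$.

**Base costs.** Give cost $\Lambda$ to the vertices of the outer groups of each register, and $2\Lambda$ to those of the middle group. We choose $\Lambda$ below. A register then costs $\Lambda$ times the total label weight of two cliques of size $N$. This is at least $2\Lambda W$, with equality exactly when both cliques use the label set $Q$. Call a design *tight* if equality holds in every register.

In a tight design, the $+$ groups of a register use one set $R=R^{(+)}\subseteq Q$, and its $-$ groups use $R^{(-)}=Q\setminus R$. We denote the set $R$ by the name of its register. The edges between registers say precisely that
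$$S_{j-1}\cup S_j\subseteq U_j.\tag{3}$$
The *state* of a register is given by
$$\xi_i=|\{u\in R:|u|\le i\}|-(z_0+\dots+z_i).$$
Thus $R^{(\sigma)}$ has $z^{(\sigma)}_0+\dots+z^{(\sigma)}_i+\sigma\xi_i$ labels of weight at most $i$.

**Probes.** Let $0\le i<h$ and $|g|\le\rho_i$. The *probe* $(\sigma,i,g)$ on a register adds 1 to the costs of the first
$$\ell=z^{(\sigma)}_0+\dots+z^{(\sigma)}_i+g$$
vertices of one of its groups of sign $\sigma$. By (2), $\ell$ lies between 0 and the size of the group.

Define $\Phi_i(R)=\sum_{u\in R}(i+1-|u|)^+$. In a tight design, let $A\subseteq R^{(\sigma)}$ be the set of labels of these $\ell$ vertices. The probe contributes
$$\sum_{u\in A}|u|=\ell(i+1)-\Phi_i(R^{(\sigma)})+\Delta,$$
where
$$\Delta=\sum_{u\in A}(|u|-i-1)^++\sum_{u\in R^{(\sigma)}\setminus A}(i+1-|u|)^+\ge0 .$$
We call $\Delta$ the *slack*. Since $\Phi_i(R^{(+)})+\Phi_i(R^{(-)})=\Phi_i(Q)$, the contribution has the form
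$$\text{constant}-\sigma\Phi_i(R)+\Delta.\tag{4}$$
The slack has two properties.

(P1) *If $\Delta=0$, then $\sigma\xi_i\le g$.* Indeed, $A$ then contains every label of $R^{(\sigma)}$ of weight at most $i$.

(P2) *If $\xi$ is small, $\sigma\xi_i\le g$, and the group is labeled in order of nondecreasing weight, then $\Delta=0$.* Indeed, $R^{(\sigma)}$ has at most $\ell$ labels of weight at most $i$. It has at least $\ell$ labels of weight at most $i+1$, because (2) gives $z^{(\sigma)}_{i+1}+\sigma\xi_{i+1}\ge\rho_i\ge g$.

**Tests.** For a test $g_1\le\xi_i\le g_2$ made after $j$ shifts, place the probes $(+,i,g_2)$ and $(-,i,-g_1)$ on $S_j$. Their $\Phi_i$ terms in (4) cancel.

**Shifts.** Let the $j$th shift be $\mathrm{shift}[a,b]$. Define $\varphi$ on $\{0,\dots,h\}$ to be 0 at $a$ and $b+1$, and 1 elsewhere. Set $\varphi(h+1)=\varphi(h)$ and
$$\lambda_i=\varphi(i)-2\varphi(i+1)+\varphi(i+2)\qquad(0\le i<h).$$
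Then $\sum_i|\lambda_i|\le8$, and summing the second differences twice gives
$$\varphi(t)=\varphi(h)+\sum_{i<h}\lambda_i(i+1-t)^+\qquad(0\le t\le h).$$
Write $\varphi(R)=\sum_{u\in R}\varphi(|u|)$. The set $R$ of a register has fixed size, so $\varphi(R)$ is a constant plus $\sum_i\lambda_i\Phi_i(R)$.

By (4), probes of the form $(\pm,i,\rho_i)$ supply the term $\Phi_i(R)$ with either sign. We place at most 32 of them on $S_{j-1}$, $U_j$ and $S_j$, so that apart from constants and slacks they contribute
$$2\varphi(U_j)-\varphi(S_{j-1})-\varphi(S_j)=\varphi(U_j\setminus S_{j-1})+\varphi(U_j\setminus S_j)\ge0.$$
The equality uses (3). We call this quantity the $j$th *penalty*.

**The threshold.** Let $K'$ be the sum of all the constants above. It is an explicit integer, polynomially bounded and independent of $\Lambda$. Put $K=2\Lambda W(2s+1)+K'$. A tight design costs exactly $K$ plus the sum of all slacks and penalties.

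If $h=m$, every design is tight, and we take $\Lambda=1$. Each register carries $O(1)$ probes, so the costs are bounded. If $h<m$, we take $\Lambda=|K'|+1$. A design that is not tight then costs at least $2\Lambda W(2s+1)+\Lambda>K$.

**Proof of (b).** A design of cost at most $K$ is tight, and all its slacks and penalties vanish. By (P1), the states of $S_0,\dots,S_s$ pass the tests. Since the $j$th penalty vanishes, $S_{j-1}$ and $S_j$ agree outside levels $a$ and $b+1$. They have equal size, so their profiles differ by $d(e_a-e_{b+1})$ for an integer $d$. Their states therefore differ by $d$ in coordinates $a,\dots,b$ and agree elsewhere. The states form a run.

**Proof of (a).** Let $\xi^0,\dots,\xi^s$ be the states of a small run. Assign the state $\xi^j$ to $S_j$. The states $\xi^{j-1}$ and $\xi^j$ are coordinatewise comparable, and we assign the larger one to $U_j$.

A register with reference profile $z$ and assigned state $\xi$ receives the profile $x_i=z_i+\xi_i-\xi_{i-1}$. This has the required sum, and $0\le x_i\le c_i$ by (2). Fix an order on each level, and let $R$ contain the first $x_i$ labels of level $i$. Label each group of sign $\sigma$ by $R^{(\sigma)}$, in order of nondecreasing weight.

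Suppose $\xi^{j-1}$ and $\xi^j$ differ by $\pm d$ on $[a,b]$, with $d\ge0$. Both are small, so $d\le2\rho_b$. The profile of $U_j$ exceeds those of its two neighbors by
$$2\rho_be_{b+1}\qquad\text{and}\qquad de_a+(2\rho_b-d)e_{b+1}.$$
Hence (3) holds and the penalty is zero. All slacks vanish by (P2). We obtain a tight design of cost $K$.

**Unit costs.** Let $h=m$. The cost function is 1 plus a sum of $O(L)$ indicator functions of initial segments of groups. These segments are the probes and the middle groups. Replace each nonempty segment of a group $X$ by a new group of the same size, joined to a neighbor of $X$ in the same register. Then set every cost to 1.

The result is a caterpillar of cliques with $\chi=N$ and $O(LN)$ vertices. The chosen neighbor always uses the complement of the label set of $X$, so the new group may use exactly the labels of $X$. For fixed label sets on the chain, the best choice in either instance gives every segment, or new group, the lightest labels of $X$. The two instances therefore have the same minimum cost. ∎

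### Proof of Lemma 3

The nine work coordinates are, in order,
$$\text{blank},\ X,\ \text{blank},\ Y,\ \text{blank},\ Z,\ \text{blank},\ F,\ \text{blank}.$$
We call $X,Y,Z,F$ *cells*. The program begins by testing that all nine coordinates are zero. It then uses three operations, each of which changes only one cell $j$.

- To *guess* $j$, apply $\mathrm{shift}[j,j]$.
- To *clear* $j$, guess $j$ and test $\xi_j=0$.
- To *subtract* $\xi_i$ from $\xi_j$, where $i<j$ is a cell or a memory coordinate, apply
$$\mathrm{shift}[i,j];\quad\text{test }\xi_i=0;\quad\mathrm{shift}[i,j-1];\quad\text{test }\xi_{j-1}=0 .$$
For $i>j$, use the mirror image, with the blank $j+1$.

To check the last operation, let $u$ be the initial value of $\xi_i$. The first test forces the first shift to add $-u$, so the blank $j-1$ now holds $-u$. The second test forces the second shift to add $u$. This restores every coordinate except $j$.

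**The program.** Associate the variables of $\psi$ with distinct pairs $(i,r)$, where $i$ is a memory coordinate and $0\le r<\nu_i$. The value of the variable $(i,r)$ is the digit $\lfloor\xi_i/2^r\rfloor\bmod2$. We process the clauses in turn. For each literal of the current clause, with variable $(i,r)$, do the following.

1. Subtract $\xi_i$ from $X$, so that $X=-\xi_i$.
2. Repeat $r+1$ times: guess $Y$ and $Z$; test $-1\le Z\le0$; subtract $Y$ twice and $Z$ once from $X$; test $X=0$; exchange the names $X$ and $Y$.
3. If the literal is positive, subtract $Z$ from $F$. If it is negative, subtract $Z$ from $Y$ and then $Y$ from $F$.
4. Clear $X$, $Y$ and $Z$.

If $X=-v$ at the start of a round of step 2, the tests force $Y=-\lfloor v/2\rfloor$ and $Z=-(v\bmod2)$. So after step 2 we have $Y=0$, and $-Z$ is the value of the variable. Step 3 adds this value to $F$ for a positive literal, and subtracts it for a negative one.

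Suppose the clause has $k_+$ positive and $k_-$ negative literals. After its last literal, $F+k_-$ is the number of true literals. We test $1-k_-\le F\le k_+$ and clear $F$.

The program has $O(|\psi|\log B_h)$ instructions, with at most nine tests in a row. In any run, the initial memory defines an assignment that satisfies every clause.

**A small run.** Suppose $\psi$ is satisfiable. Store a satisfying assignment, so that $0\le\xi_i\le\min(\rho_i,M)$ for every memory coordinate $i$. Making the forced choices gives a run. Between operations, every cell has absolute value at most $M$; for $F$ this uses $k\le M$. Since $c_0\le\dots\le c_\mu$, every work coordinate $j$ has $\rho_j\ge2M$. In particular, all the test bounds are admissible.

It remains to check the state in the middle of a subtraction. There the coordinates from $i$ to $j$ are lowered by $u$, where $|u|\le M$. Work coordinates thus stay within $2M$ in absolute value. A memory coordinate $l$ is affected only if $i$ is itself a memory coordinate and $l$ lies between $i$ and $j$. The sequence $\rho$ is unimodal, so
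$$0\le u\le\min(\rho_i,\rho_j)\le\rho_l.$$
As $0\le\xi_l\le\rho_l$, we get $|\xi_l-u|\le\rho_l$. The run is small. ∎

### Proof of Theorem 2

Take $h=m\ge18$. Consecutive binomial coefficients differ by a factor of at most $m$, and $c_\mu$ is the largest one. Hence $1+\min(\rho_i,M)\ge c_i/(16m^9)$, and so $\nu_i\ge\log c_i-O(\log m)$. Omitting the nine work coordinates loses at most $9m$ bits. By (1),
$$\nu(m,m)\ge\kappa m^2-O(m\log m).$$

Fix $k$, and let $\psi$ be a $k$-CNF formula with $\nu$ variables and no repeated clause. Then $|\psi|=O_k(\nu^k)$. Choose the least $m\ge18$ with $\nu(m,m)\ge\nu$ and $M\ge k$. Lemmas 2 and 3 give an instance, of either type (i) or type (ii), whose minimum cost is at most $K$ exactly when $\psi$ is satisfiable.

We have $\kappa m^2\le(1+o(1))\nu$ and $n\le2^m\nu^{O(k)}$. Therefore
$$\kappa\log^2n\le(1+o(1))\nu,$$
and the reduction takes time $2^{O(\sqrt\nu)}$.

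For $0<\varepsilon<\kappa$, an algorithm with running time $n^{(\kappa-\varepsilon)\log n}$ would solve $k$-SAT in time $2^{(1-\varepsilon/\kappa+o(1))\nu}$ for every $k$. This contradicts SETH. Running time $n^{o(\log n)}$ would solve 3-SAT in time $2^{o(\nu)}$, which contradicts ETH. ∎

### Proof of Theorem 3

Fix $h=\lfloor1/\delta\rfloor-1$ and let $m$ grow. Then $\mu=h$, and the memory coordinates are $0,\dots,h-10$. For these, $\nu_i=i\log m+O_h(1)$. Thus
$$\nu(m,h)=\gamma\log m+O_h(1),\qquad\gamma=\tfrac12(h-9)(h-10).$$

Given a $k$-CNF formula with $\nu$ variables, apply Lemmas 2 and 3 with $\log m=\nu/\gamma+O_h(1)$. We obtain a chain of cliques with
$$n\le m^h\nu^{O(k)}=2^{(h/\gamma+o(1))\nu}.$$
For large $\nu$ we have $n\le m^{h+1}\le m^{1/\delta}$, as required.

Put $\theta=1/(2\delta)-11\ge4$. Since $h>1/\delta-2$, we have $\gamma/h>(h-19)/2>\theta$. An $O(n^\theta)$ algorithm would solve $k$-SAT in time $2^{(\theta h/\gamma+o(1))\nu}$, including the time for the reduction. The constant $\theta h/\gamma<1$ does not depend on $k$, so this contradicts SETH. ∎

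### Proof of Theorem 4

**The example.** Let $G_0$ be a clique of $m+1$ vertices of cost 1. These vertices form generation 0, and $G_0$ is the only clique of stage 0. To obtain $G_j$, take every clique of stage $j-1$ and every $m$-element subset $A$ of it, and add a new vertex of cost $m^{-j}$ adjacent to $A$. The new vertices form generation $j$. Each of them, together with its set $A$, is a clique of stage $j$. Every $G_j$ is chordal with $\chi=m+1$.

There are $(m+1)^j$ cliques of stage $j$, and a vertex of generation $i\le j$ lies in exactly $m^{j-i}$ of them. So every vertex set $I$ of $G_j$ has total cost
$$w(I)=m^{-j}\sum_{K\text{ of stage }j}|I\cap K|.$$
Put $q=(m+1)/m$. Then $w(G_j)=(m+1)q^j$, and every independent set of $G_j$ costs at most $q^j$. Equality holds for generation $j$ when $j\ge1$, and for every class of a proper $(m+1)$-coloring.

On $G_{m+1}$, the greedy algorithm may therefore remove generations $m+1,m,\dots,1$ in this order. This exhausts the labels of weight at most 1, so it pays at least $w(G_m)+w(G_0)$. A proper coloring by those same $m+1$ labels costs $mq^{m+1}=w(G_m)$. The ratio is at least $1+q^{-m}$.

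Multiplying the costs of generation $j$ by $(1+\eta)^j$ makes each of these greedy choices unique. Letting $\eta\to0$ proves the lower bound for every way of breaking ties.

**The upper bound.** Fix $0<\varepsilon<1/4$. Terms $o(1)$ refer to $m\to\infty$ and are uniform over instances. Let $p_t$ and $g_t$ be the sums of $w_v$ over the vertices with labels of weight greater than $t$, in an optimal design and in the greedy design respectively. The two designs cost $\mathrm{OPT}=\sum_tp_t$ and $\sum_tg_t$.

Let $r_j$ be the sum of $w_v$ over the vertices left after $j$ greedy steps, and put $T=\lfloor(\frac12-\varepsilon)m\rfloor$. For $t\le T$ we have $B_t\le2^{m-1}\le2^m-\chi$, so $g_t=r_{B_t}$. Also $g_0=r_1\le p_0$.

The optimal design covers all but $p_s$ of the cost with $B_s$ independent sets. Hence step $j+1$ removes cost at least $(r_j-p_s)/B_s$, and
$$r_{j'}\le p_s+e^{-(j'-j)/B_s}(r_j-p_s)^+\qquad(j\le j'\le B_T).\tag{5}$$
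We also use that $B_t/B_{t-1}\ge(m-t+1)/t\ge1+4\varepsilon$ for $1\le t\le T$.

*Middle levels.* Put $s(t)=\lceil(1-\varepsilon)t\rceil$. For $t\le T$, inequality (5) with $j=1$ gives
$$g_t\le p_{s(t)}+\exp\!\big(1-(1+4\varepsilon)^{\varepsilon t-1}\big)\,p_0 .$$
Choose $J=J(\varepsilon)$ so that these exponentials sum to at most $\varepsilon$ over $t>J$. A vertex whose optimal label has weight $\ell$ is counted in $p_{s(t)}-p_t$ only if $\ell\le t\le(\ell-1)/(1-\varepsilon)$. There are at most $2\varepsilon\ell$ such $t$. Therefore
$$\sum_{J<t\le T}(g_t-p_t)\le3\varepsilon\,\mathrm{OPT}.$$

*Low levels.* Let $1\le t\le J$ and $j=\lceil\sqrt m\,\rceil B_{t-1}$, so that $j=o(B_t)$. Applying (5) with $s=t-1$ from step 1 to step $j$ gives $r_j\le p_{t-1}+o(1)p_0$. Applying it with $s=t$ from step $j$ to step $B_t$ then gives
$$g_t\le p_t+(p_{t-1}-p_t)/e+o(1)p_0 .$$
The differences telescope to at most $p_0\le\mathrm{OPT}$. Together with the middle levels, this yields
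$$H:=\sum_{t\le T}g_t\le\big(1+1/e+3\varepsilon+o(1)\big)\mathrm{OPT}.$$

*High levels.* The costs of the greedy color classes, including the final ones, do not increase along the order in which labels are used. Consider the vertices counted in $g_T$. By Chebyshev's sum inequality, their cost-weighted mean label weight is at most the plain mean weight of the labels above level $T$. That mean is at most $\frac m2/(1-B_T2^{-m})=(\frac12+o(1))m$. Since $g_T\le H/(T+1)\le4H/m$,
$$\sum_{t>T}g_t\le(\varepsilon+o(1))\,m\,g_T\le(4\varepsilon+o(1))H .$$

Thus $\limsup_m\alpha(m)\le(1+4\varepsilon)(1+1/e+3\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎
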